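\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Rp}{\mathbb{R}^{+}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\crm}{\textsc{crm}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\operatorname{law}}

\title{Conjugacy of tilted random probability measures\\ under general likelihoods: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
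\maketitle

\begin{abstract}
This article studies how far the conjugacy of normalized tilted completely random measures extends. The class is known to contain the posterior given exact observations (James (2002) Preprint; Lau (\textit{Bernoulli} \textbf{19} (2013) 2590--2626)). We prove that it contains the posterior under every dominated likelihood, with or without additional exact observations, if the L\'evy density is positive, is at most $2/(s\log\log(1/s))$ near zero and satisfies a bounded variation condition there. In that case all these priors and their posteriors under dominated likelihoods are tilts of one completely random measure, whose total mass determines all its atoms. The constant $2$ is sharp. Above it, one binary observation can produce a posterior that is not a normalized tilt of any completely random measure. The positive result covers finite mixture priors with arbitrary joint densities of weights and locations. The negative result covers the Dirichlet, Poisson--Dirichlet and normalized generalized gamma processes.
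\end{abstract}

\section{Introduction}

Dividing a completely random measure by its total mass is a standard way to obtain a random probability measure. Kingman \cite{K75} studies the weights that arise from subordinators, Regazzini \textit{et al.} \cite{RLP} propose the normalized measures as priors, and James \textit{et al.} \cite{JLP09} describe their posteriors.

A class of priors is structurally conjugate, in the terminology of Lijoi and Pr\"unster \cite{LP}, if it also contains the posteriors. Normalization alone rarely gives this property. James \textit{et al.} \cite{JLP06} show that the Dirichlet process (Ferguson \cite{F}) is the only homogeneous normalized completely random measure whose posterior is again a normalized completely random measure; see Lijoi \textit{et al.} \cite{LPZ} for a recent account. Conjugacy is recovered if the law of the completely random measure is first tilted by a function of the total mass, as in the Poisson--Kingman models of Pitman \cite{P}. This is the content of Lau \cite{Lau}, Theorem 3.1, a version of which appears in James \cite{J}, Chapter 5.

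These results concern observations drawn from the random probability measure itself. In mixture models (Lo \cite{Lo}), and with grouped or interval censored data, the likelihood depends on the whole measure and the same calculation does not apply. One response is to enlarge the class. James \cite{J}, Section 8, considers Poisson laws weighted by general functionals, and Beraha \textit{et al.} \cite{BACG} treat normalized finite point processes with interacting atoms. We keep the class as it is, with a tilt that depends only on the total mass, and ask when it is conjugate for all dominated likelihoods.

The answer is decided by the small jumps. Suppose that the L\'evy density is positive and equals $\kappa/(s\log\log(1/s))$ near zero. We prove that every posterior stays in the class if $\kappa\le2$, and that some posterior leaves it if $\kappa>2$. For the first statement we construct another completely random measure, whose normalization has an equivalent law and whose total mass determines the whole measure. Any likelihood is then a function of that total mass. For the second statement we show that, above the threshold, the law of the normalized measure forces the mass of a large set to have a density in every representation, and that this restricts the possible tilts. To our knowledge neither statement has appeared before.

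Section \ref{sec:class} defines the class and the two regimes. Section \ref{sec:main} states the conjugacy theorem and its converse. Section \ref{sec:ex} treats finite mixtures and the generalized gamma and generalized Dirichlet processes. Section \ref{sec:concl} lists some open questions. All proofs are in the Appendix.

Several ideas in the proofs are borrowed. The treatment of exact observations is that of James \cite{J} and Lau \cite{Lau}. Averaging a product of non-negative trigonometric polynomials along a line is the method of Bohr and Jessen \cite{BJ} for Kronecker's theorem, and our localized use of it is in the spirit of Gonek and Montgomery \cite{GM}. The passage to the limit is modelled on constructions of Kronecker sets (see Kaufman \cite{Kau}).

\section{The class of normalized tilted random measures}\label{sec:class}

Let $\X$ be a Polish space and $\Rp=(0,\infty)$. For a finite measure $\mu$ on $\X$ write $\mu(f)=\int f\,\dd\mu$, $T=\mu(\X)$ and $G=\mu/T$, with $G=0$ if $\mu=0$. All random measures in this article are almost surely finite. A \emph{completely random measure} (\crm) gives independent masses to disjoint Borel sets. By Kingman \cite{K67} (see Daley and Vere-Jones \cite{DV}, Theorem 10.1.III), it is the sum of three independent parts: independent jumps at countably many fixed points, a deterministic non-atomic measure, and a part $\int_{\Rp}sN(\cdot,\dd s)$, where $N$ is a Poisson process on $\X\times\Rp$. The \emph{intensity} $\nu$ of $N$ satisfies
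\begin{equation}\label{eq:int}
\int\min\{s,1\}\,\nu(\dd x,\dd s)<\infty,\qquad \nu(\{x\}\times\Rp)=0,\quad x\in\X.
\end{equation}
We write $\cP_\nu$ for the law of the Poisson part, $E_\nu$ for expectation under $\cP_\nu$, and $\Pi_\nu$ for the law of $G$ under $\cP_\nu$. A \emph{prior} is a probability law on the set of probability measures on $\X$.

\begin{definition}\label{def:tilt}
Let $\cP$ be the law of a \crm, and let $h:[0,\infty)\to[0,\infty)$ be Borel with $h(0)=0$ and $0<\int h(T)\,\dd\cP<\infty$. Under the probability law proportional to $h(T)\cP(\dd\mu)$, the measure $G$ is called a \emph{normalized tilted} \crm. The class of all priors obtained in this way is denoted by $\cT$. When $\cP=\cP_\nu$, the prior is denoted by $\Pi_{\nu,h}$.
\end{definition}

The priors of Lau \cite{Lau}, Definitions 2.1 and 2.2, are the $\Pi_{\nu,h}$ with $h$ positive on $\Rp$, and their posteriors have fixed atoms. We allow $h$ to vanish because a likelihood may vanish. This makes our negative results stronger. Our positive result yields positive tilts whenever the prior tilt and the likelihood are positive.

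We start from intensities of the form
\begin{equation}\label{eq:r}
\nu(\dd x,\dd s)=r(x,s)\,\frac{\dd s}{s}\,\eta(\dd x),
\end{equation}
where $\eta$ is a non-atomic probability measure and $r:\X\times\Rp\to\Rp$ is Borel.

\begin{definition}\label{def:regime}
Let $\nu$ satisfy (\ref{eq:int}) and (\ref{eq:r}).
\begin{enumerate}
\item $\nu$ is \emph{sparse} if $r=r_1+r_2$, where $r_1,r_2\ge0$ have the following properties. The integral $\iint r_2(x,s)s^{-1}\,\dd s\,\eta(\dd x)$ is finite. The total variation of $r_1(x,\cdot)$ is bounded by an $\eta$-integrable function of $x$. For some $s_0<\e^{-\e}$, the function $r_1$ vanishes for $s>s_0$, and
\[
\int_\X r_1(x,s)\,\eta(\dd x)\le\frac{2}{\log\log(1/s)},\qquad 0<s\le s_0.
\]
\item $\nu$ is \emph{dense} if
\[
\int_\X\liminf_{s\to0}\bigl\{r(x,s)\log\log(1/s)\bigr\}\,\eta(\dd x)>2.
\]
\end{enumerate}
\end{definition}

Neither condition requires homogeneity. Every finite intensity of the form (\ref{eq:r}) is sparse, and a sparse intensity may also be infinite.

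\section{Posterior analysis under general likelihoods}\label{sec:main}

Consider the following sampling scheme. Given $G$, the variables $\mathbf X_n=(X_1,\ldots,X_n)$, $n\ge0$, are independent with law $G$. Given $G$ and $\mathbf X_n$, further data $Z$ have law
\begin{equation}\label{eq:lik}
L(z\mid\mathbf X_n,G)\,\zeta(\dd z),
\end{equation}
where $\zeta$ is a fixed $\sigma$-finite measure and $L$ is finite and jointly measurable. Nothing else is assumed about $L$. A mixture model has $L=\prod_j\int f(z_j\mid x)G(\dd x)$, and grouped or interval censored data have $L$ proportional to $\prod_jG(A_j)$. The setting of Lau \cite{Lau} is the case where $Z$ is absent.

As in that article, $\mathbf p_n$ is the partition of $\{1,\ldots,n\}$ given by the ties in $\mathbf X_n$. It has $\aleph(\mathbf p_n)$ cells, with sizes $n_k$ and corresponding distinct values $Y_k$. We call a prior in $\cT$ \emph{universally conjugate} if, for every scheme (\ref{eq:lik}), the posterior belongs to $\cT$ for almost all data.

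\subsection{Structural conjugacy for sparse intensities}

\begin{theorem}\label{thm:pos}
Let $\nu$ be sparse. There are an intensity $\nu^*(\dd x,\dd s)=\eta^*(\dd x)\rho^*_x(\dd s)$ satisfying (\ref{eq:int}), and a Borel map $\Phi$ from $\Rp$ to the probability measures on $\X$, both depending only on $\nu$, with the following properties.
\begin{enumerate}
\item The laws $\Pi_{\nu^*}$ and $\Pi_\nu$ are equivalent. Under $\cP_{\nu^*}$, $G=\Phi(T)$ almost surely on $\{T>0\}$.
\item The priors of the form $\Pi_{\nu^*,h^*}$ are exactly the priors $Q\ll\Pi_\nu$. The tilt that represents $Q$ is
\[
h^*(t)=\frac{\dd Q}{\dd\Pi_{\nu^*}}\bigl(\Phi(t)\bigr),\qquad t>0.
\]
\item For every such $Q$ and every scheme (\ref{eq:lik}), the posterior given $(\mathbf X_n,Z)$ is the law of a normalized tilted \crm. The tilt is
\begin{equation}\label{eq:hn}
h_n^*(t)=h^*(t)\,\e^{t}\,t^{-n}\,L\bigl(Z\mid\mathbf X_n,\Phi(t)\bigr),\qquad t>0,
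\end{equation}
and the \crm\ is $\widetilde\mu+\sum_{k=1}^{\aleph(\mathbf p_n)}J_k\delta_{Y_k}$. Here $\widetilde\mu$ and the $J_k$ are independent, $\widetilde\mu$ has law $\cP_{\e^{-s}\nu^*}$, and
\[
\mathbb P(J_k\in\dd s)\propto s^{n_k}\e^{-s}\rho^*_{Y_k}(\dd s).
\]
\end{enumerate}
In particular, every prior $\Pi_{\nu,h}$ is universally conjugate.
\end{theorem}
\begin{proof}
See Appendices \ref{app:step} and \ref{app:pos}.
\end{proof}

When $n=0$, statement 3 says that the intensity $\nu^*$ stays fixed and that the update multiplies $h^*(t)$ by $L(Z\mid\Phi(t))$. No latent variables are involved.

\begin{remark}
When $Z$ is absent, statement 3 has the form of Lau \cite{Lau}, Theorem 3.1, and of James \cite{J}, Corollary 5.1. The factors $\e^t$ and $\e^{-s}$ cancel each other. We include them so that the laws of the $J_k$ are proper without a moment condition.
\end{remark}

\begin{remark}\label{rem:sing}
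The jump sizes under $\nu^*$ have a singular intensity, since two jumps from an absolutely continuous component could not be recovered from their sum. Conditions (\ref{eq:int}), which are those imposed in \cite{Lau}, allow this. Parts of that article use a density for $T$, but its definition of the class and the proof of its Theorem 3.1 do not. Both $\nu^*$ and $\Phi$ are obtained by a limiting procedure, so Theorem \ref{thm:pos} describes the structure of the class and does not provide a sampling algorithm.
\end{remark}

\subsection{Failure of conjugacy for dense intensities}

By Theorem \ref{thm:pos}, one prior can have very different representations. To show that a posterior lies outside $\cT$ we must therefore exclude every \crm, including singular and non-homogeneous ones. The next proposition is the tool for this.

\begin{proposition}\label{prop:ac}
Let $\nu$ satisfy (\ref{eq:int}). Suppose that, for a Borel set $B$ and constants $\kappa>2$ and $s_0<\e^{-\e}$,
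\begin{equation}\label{eq:lower}
\nu(B\times\dd s)\ge\frac{\kappa\,\dd s}{s\log\log(1/s)}\qquad\text{on }(0,s_0].
\end{equation}
Let $\mu'$ be any \crm\ such that the law of its normalization and $\Pi_\nu$ are not mutually singular. Then $\mu'(B)$ has an absolutely continuous law.
\end{proposition}
\begin{proof}
See Appendix \ref{app:ac}.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $\nu$ be dense and let $Q\ll\Pi_\nu$ be a prior. There is a measurable function $L$ with $0<L<1$ such that, for a binary observation with $\mathbb P(Z=1\mid G)=L(G)$, the posterior given $Z=1$ does not belong to $\cT$. In particular, no prior $\Pi_{\nu,h}$ is universally conjugate.
\end{theorem}
\begin{proof}
See Appendix \ref{app:neg}.
\end{proof}

The two theorems give an exact threshold, with the critical value included.

\begin{corollary}\label{cor}
Let $\nu$ satisfy (\ref{eq:int}) and (\ref{eq:r}), with $r(x,s)=\kappa/\log\log(1/s)$ for $s\le s_0$, where $\kappa>0$ and $s_0<\e^{-\e}$. For any tilt $h$, the prior $\Pi_{\nu,h}$ is universally conjugate if and only if $\kappa\le2$.
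\end{corollary}

\begin{remark}
The constant $\kappa$ can be read from the partition sizes. In Corollary \ref{cor}, the number of weights of $G$ above $1/n$ is almost surely asymptotic to $\kappa\log n/\log\log n$. By Karlin \cite{Kar}, so is $\aleph(\mathbf p_n)$. The threshold therefore lies at $2\log n/\log\log n$ clusters, slightly below the logarithmic growth of the Dirichlet process.
\end{remark}

\section{Finite mixtures, generalized gamma and generalized Dirichlet processes}\label{sec:ex}

\subsection{Finite mixtures}

Take $\nu(\dd x,\dd s)=\e^{-s}\,\dd s\,\eta(\dd x)$, which is finite and hence sparse. Under $\Pi_\nu$ the number $m$ of atoms is Poisson. Given $m\ge1$, the weights are uniform on the simplex and, independently, the locations have law $\eta^m$. So $Q\ll\Pi_\nu$ whenever $G$ has finitely many atoms under $Q$ and, given their number $m$, the weights and locations have a joint density with respect to the product of the uniform law and $\eta^m$.

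Examples are the mixtures of finite mixtures of Miller and Harrison \cite{MH}, the priors of Argiento and De Iorio \cite{AD} when the jumps have a density, and those of Beraha \textit{et al.} \cite{BACG} when, in addition, the locations have a density with respect to the Poisson process with intensity $\eta$. By Theorem \ref{thm:pos}, for a given $\eta$ all these priors are normalized tilts of one \crm, even when their atoms repel each other. So are their posteriors in any mixture model.

\subsection{Generalized gamma and generalized Dirichlet processes}

The two families treated in Lau \cite{Lau}, Section 4, have
\[
r(x,s)=\frac{\theta s^{-\alpha}\e^{-b(x)s}}{\Gamma(1-\alpha)},\quad 0\le\alpha<1,\qquad\text{and}\qquad r(x,s)=\theta\,\frac{1-\e^{-cs}}{1-\e^{-s}}\,\e^{-s}.
\]
In both cases $\liminf_{s\to0}r(x,s)>0$, so the intensity is dense. Hence Theorem \ref{thm:neg} applies to the Dirichlet, Poisson--Dirichlet, normalized generalized gamma and generalized Dirichlet processes, with any tilt. The likelihood constructed in that theorem is irregular. For homogeneous intensities with $\alpha>0$, conjugacy already fails after one observation $z$ from a mixture model, whose likelihood is $G(g)$ with $g=f(z\mid\cdot)$.

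\begin{proposition}\label{prop:mix}
Let $\nu$ be the generalized gamma intensity with $0<\alpha<1$ and constant $b\ge0$. Let $g\ge0$ be Borel with $0<\eta(g)<\infty$. For any tilt $h$, the law proportional to $G(g)\,\Pi_{\nu,h}(\dd G)$ belongs to $\cT$ if and only if $g$ is constant $\eta$-almost everywhere.
\end{proposition}
\begin{proof}
See Appendix \ref{app:mix}.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

For sparse intensities, the conjugacy of normalized tilted \crm s extends from exact observations to all dominated likelihoods. For dense intensities it does not, whichever \crm\ is used to represent the posterior.

Some intensities are neither sparse nor dense, for example those for which $r\log\log(1/s)$ tends to $2$ slowly from above or oscillates around $2$. We have not classified them, and an integral test would be of interest. We also do not know whether Proposition \ref{prop:mix} holds for the Dirichlet process. Its proof recovers $T$ from $G$, which is impossible when $\alpha=0$.

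\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

We write $\|\cdot\|$ for the total variation norm of a signed measure, $\Var$ for the total variation of a function on $\Rp$, and $\ee(t)=\e^{2\pi\mathrm it}$. We use the Mecke formula, its multivariate form and the marking theorem for Poisson processes (Last and Penrose \cite{LaP}, Chapters 4 and 5), together with the following facts.
\begin{enumerate}
\item[(F1)] $\|\cP_\nu-\cP_{\nu'}\|\le2\|\nu-\nu'\|$. If $\nu$ and $\nu'$ are equivalent and $\|\nu-\nu'\|<\infty$, then $\cP_\nu$ and $\cP_{\nu'}$ are equivalent.
\item[(F2)] For every bounded interval $I$ and every $\Lambda>0$ there is an integrable function $S\le\mathbf 1_I$ on $\mathbb R$ with $\int S=|I|-1/\Lambda$ and $\int S(u)\ee(u\omega)\,\dd u=0$ for $|\omega|>\Lambda$.
\item[(F3)] For each integer $H\ge0$, the function
\[
K_H(t)=\frac{2}{H+2}\Biggl|\sum_{a=1}^{H+1}\sin\Bigl(\frac{\pi a}{H+2}\Bigr)\ee(at)\Biggr|^2
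\]
is a non-negative trigonometric polynomial of degree $H$, with $\int_0^1K_H=1$ and $\int_0^1\ee(t)K_H(t)\,\dd t=\cos(\pi/(H+2))$. In particular $K_0=1$.
\end{enumerate}
For (F1), both processes arise from the one with intensity $\nu\wedge\nu'$ by adding a Poisson number of independent points. This gives the bound. No point is added with positive probability, and by the Mecke formula adding a point whose law is absolutely continuous with respect to $\nu\wedge\nu'$ preserves null sets. This gives the equivalence. Fact (F2) is Selberg's minorant (Montgomery \cite{M}, Chapter 1; Vaaler \cite{V}). The polynomial in (F3) is due to Fej\'er, and its properties follow by expanding the square.

\subsection{The approximation step}\label{app:step}

The finite measures on the Polish space $\X\times\Rp$ admit a complete metric for weak convergence. Let $d(\nu,\nu')$ be the distance between $\min\{s,1\}\nu$ and $\min\{s,1\}\nu'$ in such a metric. The lemma says that a small change in the law of $G$ is enough to make $\mu(f)$ modulo one nearly a function of $T$.

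\begin{lemma}\label{lem}
Let $\nu$ be sparse, let $f$ be bounded and continuous on $\X$, and let $\varepsilon>0$. There are a sparse $\nu'$ with $\|\nu-\nu'\|<\infty$ and a number $\lambda>0$ such that
\begin{equation}\label{eq:three}
d(\nu,\nu')<\varepsilon,\qquad\|\Pi_\nu-\Pi_{\nu'}\|<\varepsilon,\qquad\bigl|E_{\nu'}\ee(\lambda T-\mu(f))-1\bigr|<\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} By (F1), we may change $\nu$ by a measure of small norm. So we replace $r_2$ by a non-negative finite combination of indicators of sets $A\times(a,a']$ with $0<a<a'<\infty$. We may also ignore the strict positivity of the density of $\nu'$, because adding a small multiple of $\e^{-s}\,\dd s\,\eta(\dd x)$ restores it and preserves (\ref{eq:three}). We can thus assume that $r\ge0$ and that, for some $z_0>\e$,
\[
r(x,s)=0\quad(s\ge\e^{z_0}),\qquad\int r(x,\e^{-z})\,\eta(\dd x)\le\frac2{\log z}\quad(z\ge z_0),
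\]
and $\Var r(x,\cdot)\le V(x)$ with $\overline V=\int V\,\dd\eta<\infty$. In particular $r(x,s)\le V(x)$.

Put $y=\log\lambda$ and $\ell=\log y$. All limits are as $\lambda\to\infty$, and constants may depend on $r$ and $f$. Define $m(z)=\max\{\overline V,2\}$ on $[-z_0,z_0)$ and $m(z)=2/\log z$ on $[z_0,\infty)$. This function is non-increasing and bounds $\int r(x,\e^{-z})\eta(\dd x)$. Its average over $[y-t,y]\cap[-z_0,y]$ is at most its average $\overline m$ over $[-z_0,y]$. Therefore
\begin{equation}\label{eq:count}
\nu\{1\le\lambda s<\e^t\}\le\overline m\,t\quad(t>0),\qquad\overline m=\frac2\ell\bigl(1+O(1/\ell)\bigr).
\end{equation}

\emph{Step 2: the new intensity.} Let $\lambda_x=\lambda-f(x)$, which lies in $[\lambda/2,2\lambda]$ for large $\lambda$. Put
\[
H(s)=\begin{cases}H_0=0,&\lambda s<\ell,\\ H_1=\lceil\ell^2\rceil,&\ell\le\lambda s<\exp(\ell^4),\\ H_2=\lceil y^{1/2}\ell^{-1/4}\rceil,&\lambda s\ge\exp(\ell^4).\end{cases}
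\]
For $1\le u\le2$ define
\[
g_u(x,s)=K_{H(s)}(u\lambda_xs),\qquad\nu_u=g_u\nu.
\]
We show that $\nu'=\nu_1$ satisfies (\ref{eq:three}) for large $\lambda$. Since $g_1$ is bounded and equals $1$ for $s\le1/\lambda$, the norm $\|\nu_1-\nu\|$ is finite and $\nu_1$ is sparse apart from positivity.

Let $k$ be a continuous function of period $1$ with mean $\bar k$ and $\int_0^1|k|\le2$. Let $\omega\ge\lambda/2$, and let $w$ have bounded variation and vanish for $\lambda s<\ell$ and for large $s$. The function $k(\omega s)-\bar k$ has a primitive bounded by $4/\omega$, and $w(s)/s$ has variation at most $2\lambda\Var(w)/\ell$. Integration by parts gives
\begin{equation}\label{eq:avg}
\biggl|\int_{\Rp}\bigl(k(\omega s)-\bar k\bigr)w(s)\,\frac{\dd s}s\biggr|\le\frac{16\Var(w)}\ell.
\end{equation}
Write $w_j(x,s)=r(x,s)\mathbf 1\{H(s)=H_j\}$ for $j=0,1,2$, so that $\Var w_j(x,\cdot)\le3V(x)$. Applying (\ref{eq:avg}) to $w_1$ and $w_2$ and integrating over $x$, we get
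\begin{equation}\label{eq:mass}
\sup_{1\le u\le2}\biggl|\int(g_u-1)\,\dd\nu\biggr|=O(1/\ell).
\end{equation}
In the same way, $\int F(x,s)\min\{s,1\}(g_1-1)\,\dd\nu\to0$ for every bounded Lipschitz function $F$. Hence $d(\nu,\nu_1)\to0$.

The law $\Pi_{\nu_u}$ does not change when all jumps are multiplied by $u$. The image of $\nu_u$ under this map has density $\sum_jK_{H_j}(\lambda_xs)w_j(x,s/u)$ with respect to $s^{-1}\dd s\,\eta(\dd x)$. Its distance in norm from $\nu_1$ is at most
\[
\sum_{j=0}^2\iint K_{H_j}(\lambda_xs)\,\bigl|w_j(x,s/u)-w_j(x,s)\bigr|\,\frac{\dd s}s\,\eta(\dd x).
\]
Use (\ref{eq:avg}) for $j=1,2$, and the inequality $\int|w(s/u)-w(s)|\,\dd s/s\le\Var(w)\log u$. With (F1) we obtain, uniformly in $u$,
\begin{equation}\label{eq:scale}
\|\Pi_{\nu_u}-\Pi_{\nu_1}\|\le18\,\overline V\log u+O(1/\ell).
\end{equation}

\emph{Step 3: the phase of the total mass.} We have
\[
E_{\nu_1}\ee(\lambda T-\mu(f))=\exp\int\bigl(\ee(\lambda_xs)-1\bigr)g_1\,\dd\nu.
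\]
The region $\lambda s<1$ contributes $O(1/\ell)$ to the integral. By (\ref{eq:count}), the region $1\le\lambda s<\ell$ contributes at most $2\overline m\log\ell$ in modulus. On the other two regions apply (\ref{eq:avg}) with $k(t)=(\ee(t)-1)K_{H_j}(t)$, whose mean is $O(H_j^{-2})$ by (F3). By (\ref{eq:count}) they contribute
\[
O\biggl(\frac{\overline m\,\ell^4}{H_1^2}+\frac{\overline m\,y}{H_2^2}+\frac1\ell\biggr)=O(\ell^{-1/2}).
\]
So the expectation tends to $1$.

\emph{Step 4: the jumps satisfy no short linear relation.} Fix $0<\delta<1$. Under $\cP_\nu$, let $(x_i,s_i)$ be the finitely many points with $\lambda s_i\ge\ell$. Let $D$ be the event that
\[
\Bigl|\sum_ia_i\lambda_{x_i}s_i\Bigr|>\delta^{-2}\quad\text{for all non-zero integer vectors }(a_i)\text{ with }|a_i|\le H(s_i).
\]
We claim that $\cP_\nu(D)\to1$. Let
\[
W(t)=\prod_{i:\,\lambda s_i<\e^t}\bigl(2H(s_i)+1\bigr)
\]
be the number of admissible vectors supported on the points with $\lambda s_i<\e^t$. By (\ref{eq:count}), there is a unit rate Poisson process $\xi$ such that this product has at most $\xi(\overline mt)$ factors for all $t$. The process $\xi(t)/t$ is a reverse martingale with mean $1$ and variance $1/t$. By Doob's $L^1$ and $L^2$ maximal inequalities, with probability $1-O(\ell^{-1/2})$,
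\[
\xi(t)\le\ell^{1/2}t\quad(t>0),\qquad\xi(t)\le(1+1/\ell)\,t\quad(t\ge\overline m\ell^4).
\]
Moreover
\[
\overline m\log(2H_1+1)=O\Bigl(\frac{\log\ell}\ell\Bigr),\qquad\overline m\log(2H_2+1)=1-\frac{\log\ell}{2\ell}+O(1/\ell).
\]
The second estimate is where the constant $2$ in Definition \ref{def:regime} is used. It follows that, with probability tending to one, for all integers $j\ge1$,
\begin{equation}\label{eq:W}
W(j)\le\overline W_j:=\begin{cases}\e^{j/2},&j\le\ell^4,\\ \e^{(1-1/\ell)j},&j>\ell^4.\end{cases}
\end{equation}

Suppose that (\ref{eq:W}) holds and $D$ fails. In a vector that violates $D$, take the point $(x,s)$ of largest size among those with a non-zero coefficient $a$. We may assume that $a>0$. Let $j$ be the integer with $\e^{j-1}\le\lambda s<\e^j$, so that $j>\log\ell$. Then $|a\lambda_xs+v|\le\delta^{-2}$, where $v$ is an admissible combination of the \emph{other} points with $\lambda s_i<\e^j$. These points have at most $\overline W_j$ admissible combinations.

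For fixed $x$, $a$ and $v$, the inequality confines $s$ to an interval of length at most $4\delta^{-2}/(a\lambda)$. Also $r(x,s)/s\le V(x)\lambda\e^{1-j}$ in the range considered. By the Mecke formula, the expected number of such points $(x,s)$ is at most
\[
4\e\overline V\delta^{-2}\Biggl(\sum_{\log\ell<j\le\ell^4}\e^{-j/2}\sum_{a=1}^{H_1}\frac1a+\sum_{j>\ell^4}\e^{-j/\ell}\sum_{a=1}^{H_2}\frac1a\Biggr)=\delta^{-2}\,O\bigl(\ell^{-1/2}\log\ell+\ell^2\e^{-\ell^3}\bigr).
\]
This tends to zero, which proves the claim.

\emph{Step 5: averaging over the scale.} The density of $\cP_{\nu_u}$ with respect to $\cP_\nu$ is
\[
\exp\Bigl(-\int(g_u-1)\,\dd\nu\Bigr)R(u),\qquad R(u)=\prod_iK_{H(s_i)}(u\lambda_{x_i}s_i).
\]
The function $R$ is defined and non-negative for all real $u$. On $D$, it equals $1$ plus a finite combination of terms $\ee(u\omega)$ with $|\omega|>\delta^{-2}$. Take $S$ from (F2) with $I=[1,1+\delta]$ and $\Lambda=\delta^{-2}$. On $D$,
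\[
\int_1^{1+\delta}R(u)\,\dd u\ge\int_{\mathbb R}S(u)R(u)\,\dd u=\delta-\delta^2.
\]
By (\ref{eq:mass}), the probability law $\overline\cP=\delta^{-1}\int_1^{1+\delta}\cP_{\nu_u}\,\dd u$ therefore satisfies $\overline\cP\ge(1-\delta-o(1))\mathbf 1_D\cP_\nu$. Step 4 gives $\|\overline\cP-\cP_\nu\|\le2\delta+o(1)$. Together with (\ref{eq:scale}), this yields
\[
\limsup_{\lambda\to\infty}\|\Pi_{\nu_1}-\Pi_\nu\|\le(2+18\overline V)\delta.
\]
Since $\nu_1$ does not depend on $\delta$, the limit is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}\label{app:pos}

Choose a countable family $\mathcal F$ of bounded continuous functions that separates the finite measures on $\X$ and is closed under division by positive integers. Let $(f_j)$ list each member of $\mathcal F$ infinitely often.

For the moment let $\cP_\sigma$ be defined for every measure $\sigma$ that integrates $\min\{s,1\}$. For bounded continuous $\varphi$, the map $\sigma\mapsto E_\sigma\ee(\mu(\varphi))$ is $d$-continuous, because $(\ee(s\varphi(x))-1)/\min\{s,1\}$ is bounded and continuous. The map $\sigma\mapsto\cP_\sigma(T=0)=\e^{-\|\sigma\|}$ is upper semicontinuous.

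Put $\nu^{(0)}=\nu$. Obtain $\nu^{(j)}$ and $\lambda_j$ from $\nu^{(j-1)}$ by Lemma \ref{lem}, applied with $f_j$ and
\[
\varepsilon_j=2^{-j}\min\{1,\theta_1,\ldots,\theta_{j-1}\}.
\]
Once $\nu^{(j)}$ is known, choose $\theta_j>0$ so small that:
\begin{enumerate}
\item[(a)] if $d(\sigma,\nu^{(j)})\le\theta_j$, then
\[
\bigl|E_\sigma\ee(\lambda_jT-\mu(f_j))-1\bigr|<2^{-j},\qquad\cP_\sigma(T=0)<\cP_{\nu^{(j)}}(T=0)+2^{-j};
\]
\item[(b)] if $\Pi_{\nu^{(j)}}(F)\le\theta_j$, then $\Pi_\nu(F)\le2^{-j}$.
\end{enumerate}
Condition (b) can be met because $\Pi_{\nu^{(j)}}$ and $\Pi_\nu$ are equivalent, by (F1). Now $\nu^{(j)}$ converges in $d$ to some $\nu^*$, and $\Pi_{\nu^{(j)}}$ converges in norm to some $\Pi_\infty$. Both limits are within $\theta_j$ of the $j$th term. Clearly $\Pi_\infty\ll\Pi_\nu$, and (b) gives $\Pi_\nu\ll\Pi_\infty$.

We next identify $\Pi_\infty$. For bounded continuous $\varphi_1,\ldots,\varphi_k$, the law of $(T,\mu(\varphi_1),\ldots,\mu(\varphi_k))$ under $\cP_{\nu^{(j)}}$ converges weakly to its law under $\cP_{\nu^*}$, since the characteristic functions converge. The masses at the origin also converge, by (a) and upper semicontinuity. Division by $T$ is continuous on $\{T>0\}$, so the laws of $(G(\varphi_1),\ldots,G(\varphi_k))$ converge as well. Thus $\Pi_{\nu^*}=\Pi_\infty$, which is equivalent to $\Pi_\nu$. In particular, for each $x$ we have $G(\{x\})=0$ almost surely under $\Pi_{\nu^*}$, so $\nu^*$ satisfies (\ref{eq:int}).

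By (a), $E_{\nu^*}|\ee(\lambda_jT)-\ee(\mu(f_j))|^2\le2^{1-j}$. Hence the Borel set
\[
\mathcal M_0=\bigl\{\mu:\ee(\lambda_j\mu(\X))-\ee(\mu(f_j))\to0\bigr\}
\]
has $\cP_{\nu^*}$-probability one. Suppose that $\mu,\mu'\in\mathcal M_0$ have the same total mass. Each $f\in\mathcal F$ is listed infinitely often, so $\mu(f)-\mu'(f)$ is an integer. The same holds for $f/k$ and all $k\ge1$, so $\mu(f)=\mu'(f)$. Therefore $\mu=\mu'$, and $T$ is injective on $\mathcal M_0$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris \cite{Ke}, Corollary 15.2). Normalize this inverse and extend it by a constant to obtain $\Phi$. This proves statement 1.

If $Q\ll\Pi_\nu$ is a prior, then $Q\ll\Pi_{\nu^*}$, and $h^*(T)=(\dd Q/\dd\Pi_{\nu^*})(G)$ almost surely under $\cP_{\nu^*}$. So $Q=\Pi_{\nu^*,h^*}$. Conversely, every $\Pi_{\nu^*,h^*}$ is absolutely continuous with respect to $\Pi_{\nu^*}$, and hence to $\Pi_\nu$. This proves statement 2.

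For statement 3, take $\eta^*$ to be the probability measure proportional to the first marginal of $\min\{s,1\}\nu^*$. Then $\int\min\{s,1\}\rho^*_x(\dd s)$ is a positive constant, so the laws of the $J_k$ are proper. By statements 1 and 2, we may take the joint law of $(\mu,\mathbf X_n,Z)$ to be
\[
h^*(T)\,T^{-n}\,L\bigl(z\mid x_1,\ldots,x_n,\Phi(T)\bigr)\,\zeta(\dd z)\prod_{i=1}^n\mu(\dd x_i)\,\cP_{\nu^*}(\dd\mu).
\]
Comparison of Laplace functionals shows that $\cP_{\nu^*}$ is proportional to $\e^T\cP_{\e^{-s}\nu^*}$. Distinct Poisson points have distinct locations almost surely. On the event that the partition is $\mathbf p_n$, write $\mu=\widetilde\mu+\sum_ks_k\delta_{Y_k}$ with $s_k=\mu(\{Y_k\})$. By the multivariate Mecke formula, the joint law on this event is a constant multiple of
\[
h_n^*\Bigl(\widetilde\mu(\X)+\sum_ks_k\Bigr)\,\cP_{\e^{-s}\nu^*}(\dd\widetilde\mu)\,\zeta(\dd z)\prod_{k=1}^{\aleph(\mathbf p_n)}s_k^{n_k}\e^{-s_k}\rho^*_{Y_k}(\dd s_k)\,\eta^*(\dd Y_k),
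\]
with $h_n^*$ as in (\ref{eq:hn}). For almost all data, the integral over $\widetilde\mu$ and the $s_k$ is positive and finite. Dividing by it gives statement 3. The last assertion of the theorem follows because $\Pi_{\nu,h}\ll\Pi_\nu$. \qed

\subsection{Proof of Proposition \ref{prop:ac}}\label{app:ac}

Call $z=\log(1/s)$ the \emph{level} of a jump of size $s$. Let $\rho'$ be the intensity of the levels of the Poisson jumps of $\mu'$ located in $B$. Since $\kappa>2$, we can fix positive constants $\beta,\gamma,\delta,c$ with
\[
\beta<1/2,\qquad\beta\gamma>1,\qquad\gamma+2c<(1-2\delta)\kappa.
\]
For a large integer $y$ put
\[
\ell=\log y,\qquad k=cy/\ell,\qquad M=y^\beta,\qquad\Delta=\e^{-y}.
\]
A \emph{cell} is an interval $[j\Delta,(j+1)\Delta)$, $j\in\mathbb Z$, contained in $[0,(1-\delta)y]$. The letter $C$ denotes constants that do not depend on $y$.

\emph{Step 1: part of $\rho'$ is spread out.} We claim that, for all large $y$,
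\begin{equation}\label{eq:spread}
\sum_{\text{cells }I}\min\{\rho'(I),M\Delta\}\ge k.
\end{equation}
The two normalized laws are not mutually singular. So we can couple $\mu'$ with $\mu\sim\cP_\nu$ in such a way that, for some $R<\infty$, the event
\[
\Omega_1=\{\mu'=\e^{-v}\mu\text{ for some }|v|\le R\}
\]
has positive probability. Almost surely $\mu$ has no mass at the fixed atoms of $\mu'$. Hence on $\Omega_1$ each jump of $\mu$ in $B$ at level $z$ gives a Poisson jump of $\mu'$ in $B$ at level $z+v$. Put $z_0=\log(1/s_0)$. By (\ref{eq:lower}) and thinning, the levels of the jumps of $\mu$ in $B$ contain a Poisson process $\xi$ of constant rate $\kappa/\ell$ on $[z_0,y]$.

Suppose that (\ref{eq:spread}) fails along a sequence $y\to\infty$. Let $F_1$ be the union of the cells with $\rho'(I)>M\Delta$, and let $F_0$ be the union of the other cells. Then $F_1$ has length at most $k/M$, and $\rho'(F_0)\le k$. With probability tending to one:
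\begin{enumerate}
\item[(a)] $\mu'$ has at most $2k$ Poisson jumps in $B$ with level in $F_0$;
\item[(b)] $\xi$ has at least $(1-2\delta)\kappa y/\ell$ points in $[z_0+R,(1-\delta)y-R-1]$;
\item[(c)] $\xi(F_1-v)\le\gamma y/\ell$ for all $|v|\le R$.
\end{enumerate}
Statements (a) and (b) follow from Chebyshev's inequality. For (c), note that $F_1-v$ is contained in $(F_1\cup(F_1-\Delta))-\Delta\lfloor v/\Delta\rfloor$, and that there are $O(\e^y)$ such sets. For large $y$, the number of points of $\xi$ in each of them is Poisson with mean at most $2\kappa k/(M\ell)\le y^{1-\beta}/\ell$. A Poisson variable with mean at most $a$ exceeds $t>a$ with probability at most $(\e a/t)^t$. So (c) fails with probability at most
\[
C\e^y\bigl(\e y^{-\beta}/\gamma\bigr)^{\gamma y/\ell}=\exp\bigl\{(1-\beta\gamma)y+O(y/\ell)\bigr\}\to0.
\]
On $\Omega_1$, each point counted in (b) is shifted into $F_0$ or $F_1$. Then (a)--(c) give $(1-2\delta)\kappa\le2c+\gamma$, a contradiction. This proves (\ref{eq:spread}).

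Consequently there is a measure $\sigma\le\rho'$ of mass $k$, carried by the cells, with $\sigma(I)\le M\Delta$ for each cell. Let $\overline\sigma$ spread the mass of each cell uniformly over that cell, so that $\overline\sigma$ has density at most $M$. Let $S$ and $\overline S$ be the sums of $\e^{-z}$ over Poisson processes with intensities $\sigma$ and $\overline\sigma$. The law of $S$ is a convolution factor of the law of $\mu'(B)$. Moving each point within its cell gives a coupling with
\begin{equation}\label{eq:couple}
E|S-\overline S|\le k\Delta.
\end{equation}

\emph{Step 2: a Fourier bound.} Put $\Lambda_y=\e^{(1-\delta)y}$. Let $\tau\le\overline\sigma$ have mass at least $k/2$, and let $\Lambda_y\le|\omega|\le2\e\Lambda_y$. For $z\in[0,(1-\delta)y]$ we have $1\le|\omega|\e^{-z}\le2\e\Lambda_y$. For $0<\theta<1$, the set of these $z$ for which $\omega\e^{-z}$ is within $\theta$ of $2\pi\mathbb Z$ therefore has length at most
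\[
\sum_{1\le j\le2\e\Lambda_y}\frac{2\theta}{2\pi j-1}\le C_1\theta y.
\]
Take $\theta=k/(4C_1My)$. The set then has $\tau$-mass at most $k/4$, and outside it $1-\cos(\omega\e^{-z})\ge\theta^2/3$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:fourier}
\int\bigl(1-\cos(\omega\e^{-z})\bigr)\tau(\dd z)\ge\frac{k\theta^2}{12}=c_1y^{1-2\beta}\ell^{-3}=:\psi_y.
\end{equation}

\emph{Step 3: an $L^1$ bound.} Let $\chi$ be a Schwartz function whose transform $\int\chi(t)\e^{\mathrm i\omega t}\,\dd t$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_y(t)=\Lambda_y\chi(\Lambda_yt)$ and $\Theta=\chi_{y+1}-\chi_y$. The transform of $\Theta$ is supported in $\Lambda_y\le|\omega|\le2\e\Lambda_y$, and
\[
\|\Theta\|_1\le C,\qquad\|\Theta'\|_1\le C\Lambda_y,\qquad\int|t\,\Theta(t)|\,\dd t\le C/\Lambda_y.
\]
For integers $0\le i\le(1-\delta)y$, put $a_i=\overline\sigma[0,i)$. Let $\pi_i$ be the law of the contribution to $\overline S$ from the levels in $[i,\infty)$, restricted to the event that $[i,i+1)$ contains a point. Splitting according to the first occupied unit interval gives
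\[
\law(\overline S)=\e^{-k}\delta_0+\sum_i\e^{-a_i}\pi_i.
\]
The first term and the terms with $a_i>k/4$ contribute $O(y\e^{-k/4})$ to $\|\law(\overline S)*\Theta\|_1$.

Now let $a_i\le k/4$. The measure $\pi_i$ is a convolution of two factors. The first is the sub-probability measure $\e^{-\|\varrho\|}\sum_{j\ge1}\varrho^{*j}/j!$, where $\varrho$ is the image under $z\mapsto\e^{-z}$ of $\overline\sigma$ restricted to $[i,i+1)$. The density of $\varrho$ is at most $M\e^{i+1}$, and hence so is the density of this factor. The second factor is the compound Poisson law coming from the levels in $[i+1,\infty)$. These have $\overline\sigma$-mass at least $3k/4-M\ge k/2$, so (\ref{eq:fourier}) applies. By Plancherel's theorem,
\[
\|\pi_i*\Theta\|_2\le C(M\e^i)^{1/2}\e^{-\psi_y}.
\]
The first moment of $\pi_i$ is at most $k\e^{-i}$, and $1/\Lambda_y\le\e^{-i}$. So $\int|t|\,|\pi_i*\Theta(t)|\,\dd t\le Cy\e^{-i}$. Use the Cauchy--Schwarz inequality on $|t|\le y^4\e^{-i}$ and this moment bound elsewhere:
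\[
\|\pi_i*\Theta\|_1\le Cy^2M^{1/2}\e^{-\psi_y}+Cy^{-3}.
\]
Since $\beta<1/2$, summing over $i$ gives $\|\law(\overline S)*\Theta\|_1=O(y^{-2})$. By (\ref{eq:couple}),
\[
\|\law(\mu'(B))*\Theta\|_1\le\|\law(S)*\Theta\|_1\le O(y^{-2})+C\Lambda_yk\Delta=O(y^{-2}).
\]
Thus $\law(\mu'(B))*\chi_y$ converges in $L^1$ as $y\to\infty$ through the integers. It also converges weakly to $\law(\mu'(B))$, which is therefore absolutely continuous. \qed

\subsection{Proof of Theorem \ref{thm:neg}}\label{app:neg}

Let $\vartheta(x)=\liminf_{s\to0}r(x,s)\log\log(1/s)$. Since $\eta$ is non-atomic, there are disjoint Borel sets $A_1,A_2\subset\{\vartheta>0\}$ of positive measure such that $\int_B\vartheta\,\dd\eta>2$, where $B=\X\setminus(A_1\cup A_2)$. By Fatou's lemma, (\ref{eq:lower}) holds for some $\kappa>2$ and some $s_0$. Also $\nu(A_i\times\Rp)=\infty$ for $i=1,2$.

Let $R_i$ be the ratio of the second largest to the largest atom of $\mu$ in $A_i$, with $R_i=0$ if there are fewer than two atoms. It is a function of $G$, and also a function of the restriction of $\mu$ to $A_i$. Under $\cP_\nu$ it has a continuous distribution function $F_i$. So $U_1=F_1(R_1)$ and $U_2=F_2(R_2)$ are independent and uniform under $\Pi_\nu$. We regard them as points of the circle $\mathbb R/\mathbb Z$. Under $Q$ the pair has a density $q$, which we take to be finite everywhere.

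Let $(t_j)$ be dense in the circle and put $\phi(t)=\sum_j2^{-j}|t-t_j|^{-1/2}$, using the distance on the circle. The series is integrable, and we set $\phi=0$ on the null set where it diverges. The function $\phi$ is essentially unbounded on every arc. Define
\[
L(G)=\frac{1}{\bigl(2+\phi(U_1-U_2)\bigr)\bigl(1+q(U_1,U_2)\bigr)}.
\]
Given $Z=1$, the density of $(U_1,U_2)$ is at most
\begin{equation}\label{eq:upper}
\frac{C}{2+\phi(u_1-u_2)}.
\end{equation}

Suppose that this posterior is obtained from a \crm\ $\mu'$ and a tilt $h'$ with $Eh'(\mu'(\X))=1$. The posterior is absolutely continuous with respect to both $\Pi_\nu$ and the law of the normalization of $\mu'$. These two laws are therefore not mutually singular, and $\mu'(B)$ has a density by Proposition \ref{prop:ac}. It follows that
\[
\bar h(t)=E\min\{h'(t+\mu'(B)),1\},\qquad t\ge0,
\]
is continuous. Put $T_i=\mu'(A_i)$. Since $E\bar h(T_1+T_2)>0$, there are points $t_1',t_2'$ in the supports of $T_1,T_2$ with $\bar h(t_1'+t_2')>0$. They have neighbourhoods $I_1,I_2$ in $[0,\infty)$ such that $\bar h\ge c>0$ on $I_1+I_2$.

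Before tilting, the restrictions of $\mu'$ to $A_1$, $A_2$ and $B$ are independent. Hence the posterior law of $(U_1,U_2)$ is bounded below by the non-zero product measure
\[
c\;\mathbb P\bigl(U_1(\mu')\in\cdot\,,\,T_1\in I_1\bigr)\otimes\mathbb P\bigl(U_2(\mu')\in\cdot\,,\,T_2\in I_2\bigr).
\]
By (\ref{eq:upper}) both factors have densities. These are bounded away from zero on some sets $D_1$ and $D_2$ of positive length. So $\phi(u_1-u_2)$ is essentially bounded on $D_1\times D_2$. The length of $D_1\cap(D_2+t)$ is a continuous function of $t$ with positive integral, so it is positive on an arc, as in Steinhaus's theorem. By Fubini's theorem $\phi$ is essentially bounded on that arc, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:mix}}\label{app:mix}

If $g$ is constant almost everywhere, the law in question is $\Pi_{\nu,h}$. Conversely, suppose that it is obtained from a \crm\ $\mu'$ and a tilt $h'$. Under this law $G$ is purely atomic and almost surely has no mass at any given point. So $\mu'$ has no deterministic part, and the tilted law is carried by the event that all fixed jumps vanish. That event is independent of the Poisson part. We may therefore assume that $\mu'$ has law $\cP_{\nu'}$ for some $\nu'$.

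Let
\[
D(\mu)=\lim_{\varepsilon\to0}\varepsilon^\alpha\,\#\{x:\mu(\{x\})>\varepsilon\}.
\]
By the law of large numbers for Poisson processes, $D$ is a positive finite constant $\cP_\nu$-almost surely. Since $D(\mu)=T^\alpha D(G)$, the limit also exists in $\Rp$ with positive $\cP_{\nu'}$-probability. By Kolmogorov's zero--one law it is then constant $\cP_{\nu'}$-almost surely. Rescale $\mu'$ and $h'$ so that the two constants agree. Then $T$ is the same function of $G$ in both representations, and hence
\[
h'(T)\,\cP_{\nu'}(\dd\mu)\propto h(T)\,G(g)\,\cP_\nu(\dd\mu).
\]
Condition on the ranked jump sizes $s_1>s_2>\cdots$, and put $p_i=s_i/T$. On the left, the locations $x_1,x_2,\ldots$ are independent by the marking theorem. On the right, they have density $\sum_ip_ig(x_i)/\eta(g)$ with respect to $\eta^\infty$.

Let $\varphi$ be bounded with $\eta(\varphi)=0$, and put $a=\eta(\varphi g)/\eta(g)$. Under the law on the right, $\varphi(x_i)$ has mean $ap_i$ and $\varphi(x_1)\varphi(x_2)$ has mean zero. Independence gives $a^2p_1p_2=0$, so $a=0$. As $\varphi$ is arbitrary, $g$ is constant almost everywhere. \qed

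\end{document}
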